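# SAMPLE SIZE ANALYSIS OF MARKOVIAN STOCHASTIC ALGORITHMS

Claude

*Autonomous unpublished manuscript*

This paper asks how many independent scenarios an iterative algorithm needs when all the expectations it uses are estimated from one stored sample. In dimension $d$ and at accuracy $\varepsilon$, the uniform law of large numbers gives the product $d/\varepsilon^2$, up to logarithms. We show that reweighting the sample during the run turns this product into a sum. If an algorithm has at most $e^B$ states and asks for $k$ expectations of functions bounded by one, then $B/\varepsilon+1/\varepsilon^2$ scenarios, times a polynomial in $\ln(k/\varepsilon)$, suffice to make every estimate $\varepsilon$-accurate with high probability. For $k\ge B^2$ and small $\varepsilon$ this is optimal, up to logarithms, among schemes that serve all such algorithms.

Consequently, given unbiased gradient estimators bounded by one, an $\varepsilon$-stationary point of a smooth nonconvex expected-value function can be found from $d/\varepsilon+1/\varepsilon^2$ scenarios, up to logarithms. The smoothness constant and the initial optimality gap enter only through the logarithms, and the sample paths need not be differentiable. For $d\le1/\varepsilon$ this is nearly optimal, while stationary points of the sample average function can require $d/\varepsilon^2$ scenarios. Extensions are given to estimators with finitely many moments and to Goldstein stationarity of Lipschitz functions.

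*Key words.* Stochastic optimization, gradient descent methods, sample complexity, uniform laws of large numbers, adaptive data analysis.

**1. Introduction.** This paper concerns the sample size required by nonlinear programming algorithms whose gradients are estimated by Monte Carlo simulation. Let $f(\theta)=\mathbb E\{g(\theta,\xi)\}$, $\theta\in\mathbb R^d$, and let $\xi_1,\dots,\xi_n$ be independent copies of $\xi$, called scenarios. A scenario can be stored and used again at other values of $\theta$. We ask how large $n$ must be in order to find a point with $\|\nabla f(\theta)\|\le\varepsilon$.

Shapiro and Wardi (1996) proved almost sure convergence of descent methods by combining two ingredients. The first is that the algorithm is *Markovian*, so that it carries only its current point from one iteration to the next. The second is a uniform law of large numbers, which makes the sample average $f_n$ accurate wherever the algorithm may go. They left open how to measure the efficiency of such methods, and how to treat methods with a larger memory.

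The quantitative form of their argument is now standard. Gradients of $f_n$ converge uniformly at the rate $\sqrt{d/n}$, up to logarithms (Mei, Bai and Montanari, 2018). The same holds for suitably enlarged subdifferentials of Lipschitz functions (Kornowski, Liu and Talwar, 2025). This leads to a sample size of order $d/\varepsilon^2$.

The dimension can be avoided at the price of a higher power of $1/\varepsilon$. Stochastic approximation needs of order $\varepsilon^{-4}$ scenarios (Ghadimi and Lan, 2013), and variance reduction needs $\varepsilon^{-3}$ if the sample paths are smooth (Fang, Li, Lin and Zhang, 2018). Both bounds grow polynomially with the smoothness constant. They are optimal as counts of gradient evaluations in high dimension (Arjevani et al., 2023). The number of *scenarios* needed for nonconvex problems was posed as an open question by Foster et al. (2019). All general nonconvex bounds known to us either multiply $\varepsilon^{-2}$ by a power of $d$ or have a larger power of $1/\varepsilon$.

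Convex problems are better understood. Carmon, Livni and Yehudayoff (2024) obtained the order $d/\varepsilon+1/\varepsilon^2$, up to logarithms, for the optimality gap of minimizers of $f_n$. Areces, Duchi and Sommers (2026) obtained stationarity at the rate $\sqrt{d/n}$ with no smoothness assumption. These results rely on convexity or monotonicity.

Our main observation is that the Markovian property can replace the uniform law, and gives more. A Markovian algorithm can remember only a limited amount about the sample. We show that the bias it can create with this information can be detected and removed while it runs. For gradient estimators bounded by $\sigma$, the resulting sample size is

$$
n=\widetilde O\Big(\frac{d\sigma}{\varepsilon}+\frac{\sigma^2}{\varepsilon^2}\Big).\tag{1.1}
$$

Here $f$ is bounded below and has a Lipschitz gradient, and $\widetilde O$ hides at most the fourth power of a logarithm of the problem parameters. The second term is the cost of estimating a single gradient. Thus, if $d\le\sigma/\varepsilon$, finding a stationary point takes hardly more scenarios than checking one. The bound improves on the uniform law when $d$ and $\sigma/\varepsilon$ both exceed the logarithmic factors.

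The methods come largely from adaptive data analysis. For an algorithm of unrestricted memory, $\widetilde O(\sqrt k/\varepsilon^2)$ scenarios suffice for $k$ estimates (Bassily et al., 2016), and polynomial growth in $k$ is unavoidable (Hardt and Ullman, 2014; Steinke and Ullman, 2015). Zrnic and Hardt (2019) considered analysts with restricted dynamics, and Livni (2022) considered gradient descent on convex functions.

We borrow three ideas: counting short transcripts (Dwork et al., 2015; Blum and Hardt, 2015), reweighting when a discrepancy is found (Hardt and Rothblum, 2010), and recycling randomness on several levels against bounded memory (Nisan, 1992). The new element is a chain of subsamples in which neighbors correct *each other*, with stepsizes chosen so that the unknown expectation cancels from the analysis.

Section 2 contains the general theorem. Section 3 shows that it is nearly optimal. In §4 we derive (1.1) and its extensions, and compare them with sample average approximation. Section 5 lists some open questions.

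**2. Markovian algorithms on a stored sample.** Let $P$ be the distribution of $\xi$ on a measurable space $\Xi$. We write $P[q]=\mathbb E\{q(\xi)\}$.

DEFINITION 2.1. A *Markovian algorithm* with memory $B$, horizon $k$ and second moment $v$ consists of a set $X$ with at most $e^B$ elements, an initial state $x_1\in X$, and, for $t=1,\dots,k$:

(i) measurable functions $q_t(x,\cdot):\Xi\to[-1,1]$, $x\in X$, called *queries*, with $P[q_t(x,\cdot)^2]\le v$;

(ii) a measurable mapping $\mathcal A_t:X\times\mathbb R\to X$.

At time $t$ the algorithm receives an estimate $a_t$ of $P[q_t(x_t,\cdot)]$ and moves to $x_{t+1}=\mathcal A_t(x_t,a_t)$.

No continuity or descent property is assumed. An algorithm that stores a vector of $\mathbb R^d$ in finite precision has $B$ of order $d$ times the number of digits. Random choices independent of the sample are covered by conditioning on them.

DEFINITION 2.2. An *estimation scheme* draws $\xi_1,\dots,\xi_n$ independently from $P$. At time $t$ it observes the numbers $q_t(x_t,\xi_i)$, $i=1,\dots,n$, and returns $a_t$. It may use its past observations and random numbers of its own. It is *$(\varepsilon,\beta)$-accurate* for an algorithm if, with probability at least $1-\beta$,

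$$
|a_t-P[q_t(x_t,\cdot)]|\le\varepsilon\quad\text{for all }t=1,\dots,k.
$$

THEOREM 2.1. *Suppose that $0<\varepsilon\le v\le1$ and $0<\beta<1$. Then there is an estimation scheme with*

$$
n\le C\left(\frac{B\ln^2(2k)}{\varepsilon}+\frac{v\ln^3(2k)}{\varepsilon^2}\,\ln\frac{2k}{\varepsilon\beta}\right)\tag{2.1}
$$

*which is $(\varepsilon,\beta)$-accurate for every $P$ and every Markovian algorithm with memory $B$, horizon $k$ and second moment $v$. Here $C$ is an absolute constant. The scheme uses $O(nk)$ arithmetic operations.*

By comparison, Bernstein's inequality applied to all $ke^B$ queries gives a sample size of order $v(B+\ln(k/\beta))/\varepsilon^2$.

To describe the scheme, put

$$
J=\lfloor\log_2k\rfloor+2,\qquad R=\lceil(7J+3)v/\varepsilon\rceil,\qquad \eta=1/R,\qquad \alpha=\eta v.
$$

Then $2^{J-1}>k$ and $\varepsilon/(7J+4)\le\alpha\le\varepsilon/(7J+3)$. Let $\Gamma=\alpha\mathbb Z\cap[-1,1]$, and put

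$$
D=4k+|\Gamma|,\quad \lambda=\ln\frac{12D(J+1)}{\beta},\quad b=B+\ln k,\quad m=\Big\lceil\frac{2\lambda v}{\alpha^2}+\frac{4b}{\alpha}\Big\rceil .
$$

The sample size $n=(J+1)m$ satisfies (2.1), and we have

$$
\frac2m(\lambda+2\eta b)\le\eta\alpha .\tag{2.2}
$$

Split the sample into blocks of size $m$, called *levels* $0,1,\dots,J$. Denote by $P_j[\cdot]$ the average over block $j$. Level $j$ keeps a function $h_j$ on $\Xi$ and a counter $r_j$, both initially zero. Its scenarios carry the weights $1-h_j$. Only the values of $h_j$ on block $j$ have to be stored.

ALGORITHM 2.1. At time $t$, let $q=q_t(x_t,\cdot)$.

(1) Compute $e_j=P_j[(1-h_j)q]$ for $j=0,\dots,J$.

(2) If $|e_j-e_{j+1}|>7\alpha$ for some $j<J$, take the smallest such $j$ and let $s$ be the sign of $e_j-e_{j+1}$. Make an *adjustment of order $j$*:

$$
h_j\leftarrow h_j+s\eta q,\qquad h_{j+1}\leftarrow h_{j+1}-\tfrac12 s\eta q .
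$$

Add one to $r_j$ and to $r_{j+1}$, apply the reset rule, and return to (1).

(3) Otherwise *release* as $a_t$ a point of $\Gamma$ nearest to $e_0$, taking the smaller one in case of a tie. Add one to $r_0$, pass to time $t+1$, and apply the reset rule.

*Reset rule.* If some counter equals $R$, let $j$ be the highest level for which this holds. Set $h_i=0$ and $r_i=0$ for all $i\le j$.

If the total number of adjustments reaches $k+1$, the scheme gives up and returns zero from then on.

The *events of level $j$* are the steps that increase $r_j$. These are the adjustments of orders $j-1$ and $j$ and, for $j=0$, the releases. The resets of level $j$ divide the run into *cycles* of level $j$. At the start of such a cycle, the functions and counters of levels $0,\dots,j$ are all zero. A cycle contains at most $R$ events of its level, so $|h_j|\le R\eta=1$ at all times.

The first lemma is where the Markovian property is used.

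LEMMA 2.1. *Fix $j$ and the blocks $0,\dots,j-1$. For $r=1,\dots,R$ there are families $\mathcal H_r$ and $\mathcal H_r'$ of functions $\Xi\to[-1,1]$, not depending on the other blocks, such that:*

(a) $|\mathcal H_r|\le D^r$ *and* $|\mathcal H'_r|\le e^bD^r$.

(b) *Immediately after the $r$th event of a cycle of level $j$, and before any reset, $h_j\in\mathcal H_r'$. In the first cycle, $h_j\in\mathcal H_r$.*

PROOF. Suppose first that $j\ge1$. Record the pair $(t,x_t)$ at the start of the cycle. There are at most $ke^B=e^b$ possibilities, and only one for the first cycle. For each of the first $r$ events of level $j$, record its time, its order ($j-1$ or $j$) and its sign. There are at most $4k\le D$ possibilities per event.

We can replay the cycle from this record and the fixed blocks. Start from the recorded state with levels $0,\dots,j$ equal to zero, and repeat the following step. The numbers $e_0,\dots,e_{j-1}$ can be computed.

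- If they call for an adjustment of order at most $j-2$, make the one of smallest order.
- If they do not, and the next recorded event bears the current time, carry out that event on the levels up to $j$.
- Otherwise release $a_t$, which depends only on $e_0$, and compute $x_{t+1}$.

After each step, apply the reset rule to the levels below $j$.

This reproduces the actual run on levels $0,\dots,j$ up to the $r$th event. Indeed, Algorithm 2.1 gives priority to the lowest order, and an adjustment of order greater than $j$ does not affect these levels unless it ends the cycle. Hence the record determines $h_j$. We take as our families the functions produced by those records whose replay is completed.

If $j=0$, record for each event either the sign of the adjustment or the released value. There are at most $2+|\Gamma|\le D$ possibilities. Together with the initial pair, this determines the states, and hence $h_0$. $\square$

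LEMMA 2.2. *With probability at least $1-2\beta/3$, the following hold for all $j$.*

(a) $P_j[q_t(x,\cdot)^2]\le3v$ *for all $t$ and $x$.*

(b) *If $h$ is the value of $h_j$ immediately after the $r$th event of a cycle of level $j$, then*

$$
P_j[h-h^2/2]-P[h]\le\frac2m(r\lambda+\iota b),\tag{2.3}
$$

*where $\iota=0$ for the first cycle and $\iota=1$ for the others.*

PROOF. For a fixed query $q$ we have $P[\exp(q^2)]\le1+(e-1)v\le e^{2v}$. By Markov's inequality, $P_j[q^2]>3v$ has probability at most $e^{-mv}\le e^{-\lambda-b}$. There are at most $e^b$ queries and $J+1$ levels, so (a) fails with probability at most $\beta/3$.

For (b) we use the inequality $e^{z-z^2}\le1+z$, valid for $z\ge-1/2$ (see, e.g., Cesa-Bianchi, Mansour and Stoltz, 2007). For a fixed function $h$ with $|h|\le1$, take $z=h/2$. This gives

$$
P\big[\exp\{\tfrac12(h-h^2/2)\}\big]\le1+\tfrac12P[h]\le\exp\{\tfrac12P[h]\}.
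$$

By independence and Markov's inequality, the left side of (2.3) exceeds $2u/m$ with probability at most $e^{-u}$.

Now condition on blocks $0,\dots,j-1$ and apply this to the families of Lemma 2.1. The probability of a violation on level $j$ is at most

$$
\sum_{r\ge1}\big(D^re^{-r\lambda}+e^bD^re^{-r\lambda-b}\big)\le4De^{-\lambda}=\frac{\beta}{3(J+1)} .
$$

Summing over $j$ completes the proof. $\square$

PROOF OF THEOREM 2.1. Suppose that the conclusions of Lemma 2.2 hold. Consider any moment of the run, and let $N_j$ be the number of adjustments of order $j$ made so far. We show that

$$
W:=\sum_{j=0}^{J-1}2^jN_j\le k.\tag{2.4}
$$

Consider one cycle of level $j$, complete or not, with $r$ events. Its $i$th event adds $c_iq^{(i)}$ to $h_j$, where $q^{(i)}$ is the current query and $c_i\in\{0,\pm\eta/2,\pm\eta\}$. A release has $c_i=0$. Let $h^{(i)}=\sum_{l\le i}c_lq^{(l)}$ and $h=h^{(r)}$. The estimate of level $j$ just before the $i$th event is $e^{(i)}=P_j[(1-h^{(i-1)})q^{(i)}]$. Since

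$$
(h^{(i)})^2-(h^{(i-1)})^2=2c_ih^{(i-1)}q^{(i)}+c_i^2(q^{(i)})^2,
$$

we obtain by telescoping and by Lemma 2.2 that

$$
\begin{aligned}
\sum_{i=1}^rc_i\big(e^{(i)}-P[q^{(i)}]\big)
&=P_j[h-h^2/2]-P[h]+\frac12\sum_{i=1}^rc_i^2P_j[(q^{(i)})^2]\\
&\le\frac2m(r\lambda+\iota b)+\frac{3v}2\sum_{i=1}^rc_i^2 .
\end{aligned}\tag{2.5}
$$

Multiply (2.5) by $2^j$, and sum over all cycles and levels. An adjustment of order $j$ appears on levels $j$ and $j+1$. Its total contribution to the left side is

$$
2^js\eta\,(e_j-P[q])-2^{j+1}\frac{s\eta}2\,(e_{j+1}-P[q])=2^j\eta\,|e_j-e_{j+1}|>7\cdot2^j\eta\alpha .
$$

The unknown expectation has cancelled. The contribution of the same adjustment to the last term of (2.5) is

$$
\frac{3v}2\Big(2^j\eta^2+2^{j+1}\frac{\eta^2}4\Big)=\frac94\,2^j\eta\alpha .
$$

Let $E_j$ be the number of events of level $j$, and $Z_j$ the number of times it has been reset. We have shown that

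$$
7\eta\alpha W\le\frac94\eta\alpha W+\frac2m\Big(\lambda\sum_j2^jE_j+b\sum_j2^jZ_j\Big).\tag{2.6}
$$

There are at most $k$ releases, so $\sum_j2^jE_j\le3W+k$. The counter of level $j$ triggers at most $E_j/R=\eta E_j$ resets. Each of these adds $\sum_{i\le j}2^i<2^{j+1}$ to $\sum_i2^iZ_i$. Hence $\sum_j2^jZ_j\le2\eta(3W+k)$. Substituting in (2.6) and using (2.2), we get

$$
7W\le\tfrac94W+3W+k,
$$

which proves (2.4).

It follows that at most $k$ adjustments are made, so the scheme does not give up. Since $2^{J-1}>k$, no adjustment of order $J-1$ is ever made. Thus $h_J=0$ throughout, and the run coincides with the *reduced run* in which level $J$ is deleted.

The queries of the reduced run are independent of block $J$. For each of them, Bernstein's inequality shows that $|P_J[q]-P[q]|>2\alpha$ has probability at most

$$
2\exp\Big\{-\frac{4m\alpha^2}{2v+8\alpha/3}\Big\}\le2e^{-m\alpha^2/v}\le2e^{-\lambda}.
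$$

The probability that this happens for one of the $k$ queries is at most $\beta/3$.

Outside the exceptional events, whose total probability is at most $\beta$, we therefore have at every release

$$
|e_0-P[q]|\le\sum_{j<J}|e_j-e_{j+1}|+|P_J[q]-P[q]|\le(7J+2)\alpha .
$$

Since $P[q]\in[-1,1]$, rounding to $\Gamma$ adds at most $\alpha$ to the error. Hence $|a_t-P[q]|\le(7J+3)\alpha\le\varepsilon$. Finally, step (1) is executed $O(k)$ times and costs $O(n)$ operations each time. $\square$

REMARKS. (a) The scheme does not inspect the states or the mappings $\mathcal A_t$. It needs only upper bounds on $B$, $k$ and $v$.

(b) The weighted averages need not be accurate at all states. They are accurate at the states which the algorithm visits.

(c) A quasi-Newton or bundle method that stores $r$ vectors in finite precision is Markovian in an enlarged state, with $B$ of order $rd$ times the number of digits. The theorem supplies such a method with accurate estimates throughout its run. Its behavior under bounded errors is then a deterministic question.

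**3. A lower bound.** In this section we show that neither term of (2.1) can be removed. The term $v/\varepsilon^2$ is needed already for one query. Indeed, if $v\ge20\varepsilon$, that many observations are required, up to a constant, to decide whether a variable with values $\pm\sqrt v$ has mean $2\varepsilon$ or $-2\varepsilon$.

For the other term we adapt the fingerprinting argument of Hardt and Ullman (2014) and Steinke and Ullman (2015), keeping track of the memory it uses.

PROPOSITION 3.1. *Let $N\ge100$ be an integer. Suppose that:*

(i) $B\ge N\ln(30N+1)$, $k\ge N^2$ *and* $20\varepsilon\le v\le1$.

(ii) *A scheme with $n$ scenarios is $(\varepsilon,1/400)$-accurate for every $P$ and every Markovian algorithm with memory $B$, horizon $k$ and second moment $v$.*

*Then $n\ge N/(14400\,\varepsilon)$.*

PROOF. We need the following inequality (cf. Bun, Steinke and Ullman, 2017). Let $\pi$ be uniform on $[0,1]$. Given $\pi$, let $c_1,\dots,c_s$ be independent Bernoulli variables with mean $\pi$. Then, for any $y=y(c_1,\dots,c_s)\in[0,1]$,

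$$
\mathbb E\Big\{(y-\pi)\sum_{i=1}^s(c_i-\pi)\Big\}+\mathbb E\{(y-\pi)^2\}\ge\frac1{12}.\tag{3.1}
$$

To see this, put $\psi(\pi)=\mathbb E\{y\mid\pi\}$. The first term equals $\int_0^1\pi(1-\pi)\psi'\,d\pi=\int_0^1(2\pi-1)(\psi-\frac12)\,d\pi$. The second is at least $\int_0^1(\psi-\pi)^2d\pi$. The two integrands add up to $(\psi-\frac12)^2+(\pi-\frac12)^2$, which gives (3.1).

Let $\mu=20\varepsilon$ and $\Xi=\{0,1,\dots,N\}$, with $P(0)=1-\mu$ and $P(i)=\mu/N$ for $i\ge1$. We may assume that $n\mu\le N/200$, since otherwise we are done.

We construct a random algorithm with horizon $N^2$. For each $t$, draw in advance an independent uniform $\pi_t$ and, given $\pi_t$, independent Bernoulli variables $c_{t1},\dots,c_{tN}$ with mean $\pi_t$. The state is an integer vector $z\in[-15N,15N]^N$, initially zero. Call $i$ *active* while $|z_i|<15N$. The query equals $c_{ti}$ at active $i$ and zero elsewhere, so its second moment is at most $\mu\le v$.

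Given $a_t$, let $y_t$ be the point of $[0,1]$ nearest to $a_t/\mu$. To each active $z_i$ add an element of $\{-1,0,1\}$ with conditional mean $(y_t-\pi_t)(c_{ti}-\pi_t)$, again using random numbers drawn in advance. Every realization of this construction is a Markovian algorithm covered by (ii).

Let $S$ be the set of nonzero points in the sample. For $i\notin S$, the variables $c_{ti}$ and $y_t$ are independent given $\pi_t$ and the past. Hence $z_i$ is a martingale with $\mathbb E\{z_i^2\}\le N^2$, and it becomes inactive with probability at most $1/225$. The fraction $\phi_t$ of inactive indices therefore has mean at most $1/225+n\mu/N<1/100$.

Write $\|\cdot\|_2$ for the root mean square, $q$ for the query at time $t$, and $\bar c_t$ for the average of $c_{t1},\dots,c_{tN}$. By (ii), $\|y_t-P[q]/\mu\|_2\le1/20+\sqrt{1/400}$. Consequently

$$
\|y_t-\pi_t\|_2\le\|y_t-P[q]/\mu\|_2+\|\phi_t\|_2+\|\bar c_t-\pi_t\|_2\le\frac1{10}+\frac1{10}+\frac1{20}=\frac14 .
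$$

Given the past, the sample and the random numbers of the scheme, $y_t$ is a function of the $c_{ti}$ with $i\in S$ active. By (3.1), the mean of $\sum_{i\in S}z_i$ grows by at least $1/12-1/16=1/48$ at each step. This sum never exceeds $15N|S|$. Hence $N^2/48\le15Nn\mu$, which is the assertion. $\square$

Taking $N$ of order $B/\ln B$, we see that (2.1) is optimal up to logarithmic factors whenever $k\ge B^2$, $v\ge20\varepsilon$ and $\beta\le1/400$.

**4. Applications and examples.** We now apply Theorem 2.1 to a descent method. Let $G(\theta,\xi)$ be an unbiased estimator of $\nabla f(\theta)$, obtained for instance by perturbation analysis or by the score function method. It is measurable in $\xi$ and need not be continuous in $\theta$.

THEOREM 4.1. *Let $2\le p\le\infty$, $0<\varepsilon\le\sigma$ and $0<\beta<1$. Suppose that:*

(i) *$f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $f(\theta_0)-\inf f\le\Delta$.*

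(ii) *For every $\theta$, $\mathbb E\{G(\theta,\xi)\}=\nabla f(\theta)$ and $\mathbb E\{\|G(\theta,\xi)\|^p\}\le\sigma^p$. For $p=\infty$ this means $\|G(\theta,\xi)\|\le\sigma$ almost surely.*

*Put $\ell=\ln\big[\,2d\sigma(2+L\Delta/\varepsilon^2)/(\varepsilon\beta)\,\big]$. Then Algorithm 4.1 below uses*

$$
n\le C\left[d\Big(\frac\sigma\varepsilon\Big)^{p/(p-1)}\ell^3+\Big(\frac\sigma\varepsilon\Big)^2\ell^4\right]\tag{4.1}
$$

*scenarios and, with probability at least $1-\beta$, stops at a point with $\|\nabla f(\theta)\|\le\varepsilon$. Here $C$ is an absolute constant, and $p/(p-1)=1$ for $p=\infty$.*

For $p=\infty$ this is (1.1). For every $p>2$, the factor $d$ multiplies a power of $1/\varepsilon$ smaller than two.

To reduce a gradient to scalar queries without losing a factor $\sqrt d$, we follow Feldman, Guzmán and Vempala (2017) and use Kashin's representation (Kashin, 1977; Lyubarskii and Vershynin, 2010). It states that there is an absolute constant $K\ge1$ and, for every $d$, a $d\times2d$ matrix $U$ with $UU^T=I$, such that each $z\in\mathbb R^d$ can be written as

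$$
z=Uc(z),\qquad\max_i|c_i(z)|\le K\|z\|/\sqrt{2d}.
$$

We take $c(z)$ of least Euclidean norm, which makes it measurable.

Put $M=\sigma(8\sigma/\varepsilon)^{1/(p-1)}$, with $M=\sigma$ for $p=\infty$. Let $\bar G=G$ if $\|G\|\le M$, and $\bar G=0$ otherwise. Define

$$
q^i(\theta,\xi)=\frac{\sqrt{2d}}{KM}\,c_i(\bar G(\theta,\xi)),\qquad\varepsilon'=\frac{\varepsilon}{16KM},\qquad T=\Big\lfloor\frac{16L\Delta}{\varepsilon^2}\Big\rfloor+1 .
$$

ALGORITHM 4.1. Start at $\theta_0$ and repeat the following at most $T$ times. All estimates come from a single run of Algorithm 2.1 with accuracy $\varepsilon'$.

(1) Obtain estimates of $P[q^i(\theta,\cdot)]$, $i=1,\dots,2d$. Round each to a nearest point of $\varepsilon'\mathbb Z\cap[-1,1]$, and call the resulting vector $a$.

(2) Put $\hat g=(KM/\sqrt{2d})\,Ua$. If $\|\hat g\|\le3\varepsilon/4$, stop.

(3) Round each coordinate of $\hat g/\|\hat g\|$ toward zero to a multiple of $1/(8\sqrt d)$, obtaining $u$. Replace $\theta$ by $\theta-\varepsilon u/(4L)$.

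PROOF OF THEOREM 4.1. The state consists of the current point, the rounded estimates received in the current iteration, and a flag showing whether the algorithm has stopped. The current point has the form $\theta_0+\varepsilon z/(32L\sqrt d)$, where $z\in\mathbb Z^d$ and $|z_i|\le8\sqrt d\,T$. The number of states is therefore at most

$$
2(16\sqrt d\,T+1)^d(2/\varepsilon'+2)^{2d}.
$$

Since $M\le8\sigma^2/\varepsilon$, the algorithm is Markovian with memory $B=O(d\ell)$ and horizon $k=2dT$.

We have $|q^i|\le\|\bar G\|/M\le1$. So we may take $v=\sigma^2/M^2$, and then $\varepsilon'\le v\le1$. Moreover,

$$
1/\varepsilon'\le128K(\sigma/\varepsilon)^{p/(p-1)},\qquad v/\varepsilon'^2=256K^2\sigma^2/\varepsilon^2 .
$$

Thus (2.1) yields (4.1).

With probability at least $1-\beta$, all rounded estimates have error at most $2\varepsilon'$. Since $\|U\|=1$, we then have $\|\hat g-\mathbb E\{\bar G(\theta,\xi)\}\|\le2KM\varepsilon'=\varepsilon/8$ at every iteration. Truncation changes the mean by at most $\sigma^p/M^{p-1}=\varepsilon/8$, and not at all for $p=\infty$. Hence $\|\hat g-\nabla f(\theta)\|\le\varepsilon/4$.

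If the algorithm stops in step (2), it follows that $\|\nabla f(\theta)\|\le\varepsilon$. Otherwise $\|u\|\le1$ and $\|u-\hat g/\|\hat g\|\|\le1/8$, so that

$$
\nabla f(\theta)^Tu\ge\frac78\cdot\frac{3\varepsilon}4-\frac\varepsilon4=\frac{13\varepsilon}{32}.
$$

Step (3) then decreases $f$ by at least

$$
\frac{\varepsilon}{4L}\cdot\frac{13\varepsilon}{32}-\frac L2\Big(\frac{\varepsilon}{4L}\Big)^2>\frac{\varepsilon^2}{16L}.
$$

By (i), this cannot happen $T$ times. $\square$

REMARKS. (a) Suppose that only the noise is bounded, $\|G(\theta,\xi)-\nabla f(\theta)\|\le\sigma$ for all $\theta$ and $\xi$. Draw one more scenario $\xi_0$ and condition on it. Form the queries from $G(\theta,\xi)-G(\theta,\xi_0)$, and add $G(\theta,\xi_0)$ to $\hat g$. The same proof gives (4.1) with $p=\infty$ and $2\sigma$ in place of $\sigma$.

(b) No method can avoid the term $\sigma^2/\varepsilon^2$ when $\varepsilon\le\sigma/8$ and $L\Delta\ge2\varepsilon^2$ (cf. Foster et al., 2019). In dimension one, let $\theta_0=0$ and $G(\theta,\xi)=\Pi(L\theta)-\xi$. Here $\Pi$ is the projection onto $[-\sigma/2,\sigma/2]$, and $\xi=\pm\sigma/2$ has mean $2\varepsilon$ or $-2\varepsilon$. The sign of an $\varepsilon$-stationary point reveals the sign of that mean. Hence (4.1) is optimal up to logarithms whenever $d\le(\sigma/\varepsilon)^{(p-2)/(p-1)}$, the exponent being one for $p=\infty$.

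Because $L$ enters (4.1) only through a logarithm, smoothness of $f$ can be dispensed with at little cost. For a Lipschitz function $f$, the Goldstein subdifferential $\partial^\delta f(\theta)$ is the convex hull of the Clarke generalized gradients at points within distance $\delta$ of $\theta$.

PROPOSITION 4.1. *Let $p,\varepsilon,\sigma,\beta$ be as in Theorem 4.1, and let $\delta>0$. Suppose that:*

(i) *$g(\theta,\cdot)$ is integrable for every $\theta$, and $g(\cdot,\xi)$ is Lipschitz on $\mathbb R^d$ with a random constant whose $L^p$ norm is at most $\sigma$.*

(ii) *The function $f(\theta)=\mathbb E\{g(\theta,\xi)\}$ satisfies $f(\theta_0)-\inf f\le\Delta$.*

*Then a point with $\operatorname{dist}(0,\partial^\delta f(\theta))\le\varepsilon$ can be found with probability at least $1-\beta$ from a sample of size (4.1), where $L\Delta$ is replaced by $d\sigma(\Delta+\sigma\delta)/\delta$ in the definition of $\ell$.*

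PROOF. Let $\zeta$ be uniform on the unit ball and independent of $\xi$, and put $f_\delta(\theta)=\mathbb E\{f(\theta+\delta\zeta)\}$. The function $f$ is $\sigma$-Lipschitz. It is known that $\nabla f_\delta(\theta)\in\partial^\delta f(\theta)$, and that $\nabla f_\delta$ is Lipschitz with constant $c\sqrt d\,\sigma/\delta$ for an absolute constant $c$ (Lin, Zheng and Jordan, 2022). Also $f_\delta(\theta_0)-\inf f_\delta\le\Delta+\sigma\delta$.

By Rademacher's theorem, $\nabla g(\theta+\delta\zeta,\xi)$ exists almost surely for each $\theta$. By dominated convergence its mean is $\nabla f_\delta(\theta)$. Apply Theorem 4.1 to $f_\delta$, with the pairs $(\xi,\zeta)$ as scenarios. $\square$

For comparison, the dimension-free method of Cutkosky, Mehta and Orabona (2023) uses of order $\Delta\sigma^2/(\delta\varepsilon^3)$ scenarios for this problem.

We finally show that the gain cannot be obtained by a better analysis of the sample average function $f_n(\theta)=n^{-1}\sum_ig(\theta,\xi_i)$.

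PROPOSITION 4.2. *Let $n\ge d$. There is a problem on $\mathbb R^{d+1}$ with smooth sample paths such that:*

(a) *$f$ is a convex quadratic with $L=10n^2d$, and $\|\nabla g-\nabla f\|\le2$ everywhere.*

(b) *$f_n$ has stationary points, and every measurable choice $\hat\theta$ of one satisfies $\mathbb E\{\|\nabla f(\hat\theta)\|\}\ge\frac17\sqrt{d/n}$.*

PROOF. Let $\xi$ be uniform on $\{\pm d^{-1/2}\}^d$, and put $\omega=\sqrt{nd}$ and $\rho=1/(10n^2d)$. For $\theta=(x,y)\in\mathbb R^d\times\mathbb R$, define

$$
g(\theta,\xi)=\frac{\|x\|^2}2+\frac{y^2}{2\rho}-x^T\xi-\rho\sin(y/\rho)\sin(\omega x^T\xi).
$$

By symmetry, $f(\theta)=\|x\|^2/2+y^2/(2\rho)$, and (a) follows by differentiation. The function $f_n$ is coercive, so it has a stationary point.

Let $\bar\xi$ be the sample mean and $H(x)=n^{-1}\sum_i\sin(\omega x^T\xi_i)$. At a stationary point of $f_n$ we have $\|x-\bar\xi\|\le\rho\omega$, and $w=y/\rho$ satisfies $w=H(x)\cos w$. Thus $|w|\le1$ and $\cos w\ge1/2$. Since $H$ is $\omega$-Lipschitz,

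$$
\|\nabla f(\theta)\|\ge|w|\ge\tfrac12\big(H(\bar\xi)-\rho\omega^2\big).
$$

The variable $\omega\bar\xi^T\xi_1$ equals $\sqrt{d/n}$ plus $(nd)^{-1/2}$ times a sum of $(n-1)d$ independent signs. Therefore

$$
\mathbb E\{H(\bar\xi)\}=\sin\big(\sqrt{d/n}\big)\,\big[\cos\big((nd)^{-1/2}\big)\big]^{(n-1)d}\ge\tfrac5{12}\sqrt{d/n}.
$$

As $\rho\omega^2=1/(10n)$, assertion (b) follows. $\square$

On this problem, started from any point with $\Delta\le1$, the method of Remark (a) attains $\widetilde O(d/n+1/\sqrt n)$ with high probability.

**5. Conclusions and some open research directions.** For an algorithm with bounded memory and bounded queries, the sample size is governed, up to logarithms of the horizon and the accuracy, by the sum of two terms. One measures the memory, and the other is the cost of a single estimate. The uniform law of large numbers multiplies the two. As a consequence, in a wide range of dimensions, stationary points of nonconvex expected-value functions can be found from nearly as few scenarios as one gradient requires.

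Three questions remain open. First, Proposition 3.1 shows that the memory term is necessary for schemes that serve all Markovian algorithms. We have not shown that the term $d/\varepsilon$ is necessary for the particular task of finding a stationary point. Second, we have not tried to optimize the logarithmic factors, and we do not know whether $O(B/\varepsilon+\ln(k)/\varepsilon^2)$ scenarios suffice. Third, our results count scenarios, and Algorithm 4.1 evaluates every scenario at every iteration. It would be useful to attain the same sample size together with the best possible number of gradient evaluations.
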